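\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newtheorem*{theorem}{Theorem}

\title{A short proof of convergence for robust and private logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hayes, Balle and Kumar give four convergence bounds for gradient descent on
separable logistic regression: with or without adversarial training, and with
or without noise for privacy. We obtain all four, with constants at least as
good, from one inequality valid at every parameter vector. The proof needs no
Hessian and no lower bound on the norm of the iterates. It therefore also
repairs the robust and private case, where that lower bound fails. As in the
original derivation, the private bounds pass to the last iterate under the
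assumption that the expected loss does not increase. Without this assumption
we prove them for the average loss, and for the last iterate with an extra
logarithm on the noise term.
\end{abstract}

\section{Convergence rates of robust and private gradient descent on separable data}

Consider labelled points $(x_i,y_i)\in\mathbb{R}^d\times\{\pm1\}$, $i\in[n]$,
and put $z_i=y_ix_i$. Suppose that $\norm{z_i}\le1$ and
$\inner{z_i}{u}\ge\gamma>0$ for all $i$, where $u$ is a unit vector. All norms
are Euclidean. The logistic loss under perturbations of size $c\ge0$ is
\[
 L_a(\theta)=\frac1n\sum_{i=1}^n\phi(m_i(\theta)),\qquad
 \phi(s)=\log(1+e^s),\qquad
 m_i(\theta)=c\norm{\theta}-\inner{z_i}{\theta}.
\]
It is convex, and $c=0$ gives the nominal loss. Let $g(\theta)$ be its gradient
for $\theta\neq0$, and let $g(0)$ be the subgradient $-\frac1{2n}\sum_iz_i$.
Training follows
\[
 \theta^0=0,\qquad \theta^{k+1}=\theta^k-\eta_k\big(g(\theta^k)+b^k\big),
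\]
with independent $b^k\sim\mathcal N(0,\sigma^2I_d)$. Non-private training is
the case $\sigma=0$. We write $a_k=\E L_a(\theta^k)$.

The learning rate equals $\eta>0$ from step $j$ onwards, and satisfies
\begin{equation}\label{eq:step}
 \frac{\eta(1+c)^2}{4}+\frac{2c}{\gamma}\le1 .
\end{equation}
In particular $c<\gamma/2$. \emph{Standard} training has $c=0$ and $j=0$.
\emph{Robust} training has $j=1$ and a first step $\eta_0\ge2\eta$. This
includes all the learning rates allowed by Hayes, Balle and Kumar \cite{hbk}.
Table~\ref{tab} lists the bounds derived in their Appendix~A, in the notation
\[
 D=\frac{\log t}{\gamma-c},\qquad
 \rho=1-\frac{\eta(1+c)^2}{8}-\frac c\gamma .
\]

\begin{table}[ht]
\centering
\caption{The bounds of \cite{hbk}. The first two rows have $c=0$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ccl}
\toprule
\textbf{Robust}&\textbf{Private}&\textbf{Bound on $a_{t+1}$}\\
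\midrule
no &no &$\frac{\rho}{\eta t}(D^2+1)+2\rho\log\frac{t+1}t$\\
no &yes&$\frac{\rho}{\eta t}(D^2+1+d\sigma^2)+2\rho\log\frac{t+1}t+\eta d\sigma^2$\\
yes&no &$\frac{\rho}{\eta t}(D^2+(1+c)^2)+2\rho\log\frac{t+1}t$\\
yes&yes&$\frac{\rho}{\eta t}(D^2+(1+c)^2+d\sigma^2)+2\rho\log\frac{t+1}t+\eta d\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

One statement covers the four settings.

\begin{theorem}
For standard or robust training, any $\sigma\ge0$ and any integer $t\ge1$, let
\[
 B_t=\frac{D^2+\E\norm{\theta^j}^2}{2\eta t}+\log\frac{t+1}{t}+\eta d\sigma^2 .
\]
\begin{enumerate}
\item[(i)] The average loss satisfies $\frac1t\sum_{k=1}^ta_{j+k}\le B_t$.
\item[(ii)] If $a_1\ge\dots\ge a_{t+1}$, then $a_{t+1}\le a_{t+j}\le B_t$.
This monotonicity always holds when $\sigma=0$.
\item[(iii)] In all cases, $a_{t+j}\le B_t+(1+2c/\gamma)\,\eta d\sigma^2\log t$.
\end{enumerate}
\end{theorem}

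Appendix~\ref{app:main} proves (i) and (ii), which contain the result of
\cite{hbk}. Part (iii) is a supplement, proved in Appendix~\ref{app:last}.

\paragraph{Recovering the four bounds}
Condition \eqref{eq:step} says that $\rho\ge\frac12$, so $B_t$ can be compared
with Table~\ref{tab} term by term. In the first two rows $\theta^j=0$. In the
last two, \cite{hbk} replaces $\E\norm{\theta^1}^2$ by $(1+c)^2+d\sigma^2$.
This is an implicit restriction on the first step, met for instance when
$\eta_0\le1$. With the same replacement, $B_t$ is at most the tabulated bound.
The theorem itself places no upper limit on $\eta_0$.

\paragraph{Two versions of the table}
The summary table in \cite{hbk} differs from the formulas derived there in two
ways. It writes $\theta^t$ for $\theta^{t+1}$, and it has $c/(t\gamma)$ where
expanding $\rho/(\eta t)$ gives $c/(t\eta\gamma)$. We follow the derived
formulas. The summary version follows from (ii) for standard training, and a
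remark in Appendix~\ref{app:main} gives it for robust training with
$\eta_0\le1$.

\section{The role of the origin and of noise}

\paragraph{Role of the origin}
For $c>0$ the curvature of $L_a$ is unbounded near zero. The argument of
\cite{hbk} computes the Hessian, shows that $\norm{\theta^k}\ge\eta\gamma$, and
bounds the Hessian using this estimate. With Gaussian noise, however, each
$\theta^k$ with $k\ge1$ has full support, so the estimate is false. We apply
Taylor's formula only to the scalar function $\phi$, and treat the norm by the
triangle inequality. The resulting error is at most $c\eta\gamma G^2$, where
$G$ is the mean of $\phi'$ over the data. Moving the comparison point by
$\eta\gamma u$ cancels it. The move costs nothing in the final bound, because
the first step has already gone that far along $u$ in expectation.

\paragraph{Role of monotonicity}
To reach the last iterate, \cite{hbk} assumes that the loss does not increase.
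The assumption is stated in the first case, and the private cases repeat that
step with expected losses. Under noise it is a real restriction. Take $n=d=1$,
$z_1=1$ and standard training. Since $|g|\le1$ and
$0\le\phi(s)-\max(s,0)\le\log2$,
\[
 \big|a_k-\eta\sigma\sqrt{k/(2\pi)}\big|\le\eta k+\log2 ,
\]
so $a_2>a_1$ for large $\sigma$. Parts (i) and (iii) do not need the
assumption. By convexity, (i) also gives the private bounds of Table~\ref{tab}
for the averaged iterate. Neither \cite{hbk} nor this note proves those exact
bounds for the last noisy iterate when monotonicity fails.

\section{Discussion}

The comparison point $Du$ comes from the analysis of logistic regression by Ji
and Telgarsky \cite{jt}. Li et al.\ \cite{li} and Charles et al.\
\cite{charles} extended that analysis to adversarial training, and theirs are
the closest earlier proofs. Like \cite{hbk}, both analyse full-batch descent by
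keeping the iterates away from zero and bounding the Hessian there. They also
use the correlation between the negative gradient and $u$, an idea going back
to Novikoff \cite{nov}. Feng and Paudice \cite{fp} have recently studied large
step sizes under $\ell_\infty$ perturbations.

Our proof combines two known devices. Absorbing a nonsmooth term into a
quadratic, at the price of an additive error, appears in Lan \cite{lan} and in
Devolder, Glineur and Nesterov \cite{dgn}. Cancelling an error by shifting the
comparison point along $u$ is the technique of Wu et al.\ \cite{wu}. They
cancel the whole squared gradient with a shift of $\eta/(2\gamma)$. Here only
the error caused by the norm is cancelled. A shift of $\eta\gamma$ then
suffices, which preserves the constants of \cite{hbk}.

Part (iii) adapts the suffix averaging of Shamir and Zhang \cite{sz}. Beretta
et al.\ \cite{bccp} show that a logarithm is unavoidable for general convex
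Lipschitz losses and noise of bounded conditional variance. Their result does
not decide the case of logistic loss with Gaussian noise.

\begin{thebibliography}{99}
\bibitem{bccp} G.~Beretta, T.~Cesari, R.~Colomboni and A.~Paudice. Sharp
last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.
\bibitem{charles} Z.~Charles, S.~Rajput, S.~Wright and D.~Papailiopoulos.
Convergence and margin of adversarial training on separable data.
arXiv:1905.09209, 2019.
\bibitem{dgn} O.~Devolder, F.~Glineur and Y.~Nesterov. First-order methods of
smooth convex optimization with inexact oracle. \emph{Math.\ Program.}\ 146, 2014.
\bibitem{fp} Y.~Feng and A.~Paudice. Adversarial training with large step
sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.
\bibitem{hbk} J.~Hayes, B.~Balle and M.~P.~Kumar. Learning to be adversarially
robust and differentially private. arXiv:2201.02265, 2022.
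\bibitem{jt} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic
regression. arXiv:1803.07300, 2018.
\bibitem{lan} G.~Lan. An optimal method for stochastic composite optimization.
\emph{Math.\ Program.}\ 133, 2012.
\bibitem{li} Y.~Li, E.~X.~Fang, H.~Xu and T.~Zhao. Inductive bias of gradient
descent based adversarial training on separable data. arXiv:1906.02931, 2019.
\bibitem{nov} A.~Novikoff. On convergence proofs on perceptrons.
\emph{Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{sz} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth
optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{wu} J.~Wu, P.~L.~Bartlett, M.~Telgarsky and B.~Yu. Large stepsize
gradient descent for logistic loss: non-monotonicity of the loss improves
optimization efficiency. \emph{COLT}, 2024.
\end{thebibliography}

\appendix
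\section{Convergence rates in all four settings}\label{app:main}

Since $\norm g\le1+c$, all expectations below are finite. At a point $\theta$,
put
\[
 p_i=\phi'(m_i(\theta))\in(0,1),\qquad
 G=\frac1n\sum_ip_i,\qquad q=\frac1n\sum_ip_iz_i .
\]
Then $g=g(\theta)=cGv-q$, where $v=\theta/\norm\theta$, or $v=0$ at the origin.
Hence
\begin{equation}\label{eq:facts}
 \norm{g+q}\le cG,\qquad \norm q\ge\inner qu\ge\gamma G .
\end{equation}
By the triangle inequality, $m_i(\theta+\delta)-m_i(\theta)$ is at most
$c\norm\delta-\inner{z_i}\delta$, and its absolute value is at most
$(1+c)\norm\delta$. Using first $\phi''\le\frac14$ and then \eqref{eq:step},
we get for all $\theta$ and $\delta$
\begin{align}
 L_a(\theta+\delta)-L_a(\theta)
 &\le-\inner q\delta+cG\norm\delta+\frac{(1+c)^2}{8}\norm\delta^2\label{eq:taylor}\\
 &\le-\inner q\delta+\frac{\norm\delta^2}{2\eta}
   +c\Big(G\norm\delta-\frac{\norm\delta^2}{\eta\gamma}\Big).\label{eq:key}
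\end{align}
We use \eqref{eq:key} twice, each time with $\theta=\theta^k$ and
$\delta=-\eta(g+b^k)$ for a step $k\ge j$.

\medskip\noindent\textbf{Descent.}
The first two terms of \eqref{eq:key} sum to
$\frac\eta2(\norm{g+q+b^k}^2-\norm q^2)$, and the bracket is at most
$\eta\gamma G^2/4$. By \eqref{eq:facts} and $c\le\gamma/2$,
\begin{equation}\label{eq:descent}
 a_{k+1}-a_k
 \le\frac\eta2\Big(c^2-\gamma^2+\frac{c\gamma}2\Big)\E G^2+\frac{\eta d\sigma^2}2
 \le-\frac{\eta\gamma^2}4\E G^2+\frac{\eta d\sigma^2}2 .
\end{equation}
So the loss does not increase when $\sigma=0$, and (ii) will follow from (i).

\medskip\noindent\textbf{Rate.}
In \eqref{eq:key}, use $-\inner q\delta\le\inner g\delta+cG\norm\delta$ and then
$2G\norm\delta-\norm\delta^2/(\eta\gamma)\le\eta\gamma G^2$. Convexity gives
$L_a(\theta^k)\le L_a(w)+\inner g{\theta^k-w}$ for any $w$, so
\begin{equation}\label{eq:compare}
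 L_a(\theta^{k+1})\le L_a(w)+\inner g{\theta^{k+1}-w}
   +\frac{\norm\delta^2}{2\eta}+c\eta\gamma G^2 .
\end{equation}
For any $x$ determined before $b^k$ is drawn,
\begin{equation}\label{eq:square}
 \E\Big[\inner g{\theta^{k+1}-x}+\frac{\norm\delta^2}{2\eta}\Big]
 =\frac{\E\norm{\theta^k-x}^2-\E\norm{\theta^{k+1}-x}^2}{2\eta}+\eta d\sigma^2,
\end{equation}
as both sides equal
$\E[\inner g{\theta^k-x}-\frac\eta2\norm g^2]+\frac\eta2d\sigma^2$.

Take $w=Du$. Then $m_i(w)\le-\log t$, so $L_a(w)\le\log\frac{t+1}t$. Let $h=0$
for standard training and $h=\eta\gamma$ for robust training. By
\eqref{eq:facts}, $cG^2\le(\gamma-c)G\le-\inner gu$, so the last term of
\eqref{eq:compare} is at most $-\inner g{hu}$ in both cases. Now
\eqref{eq:square} with $x=(D+h)u$ gives
\begin{equation}\label{eq:onestep}
 a_{k+1}\le\frac{\E\norm{\theta^k-x}^2-\E\norm{\theta^{k+1}-x}^2}{2\eta}
   +\log\frac{t+1}t+\eta d\sigma^2 .
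\end{equation}
Finally, $\E\inner{\theta^j}u\ge h$. For standard training both sides are zero,
and for robust training $\E\inner{\theta^1}u\ge\eta_0\gamma/2\ge\eta\gamma$.
Therefore
\begin{equation}\label{eq:start}
 \E\norm{\theta^j-x}^2\le\E\norm{\theta^j}^2-2h(D+h)+(D+h)^2
 \le\E\norm{\theta^j}^2+D^2 .
\end{equation}
Averaging \eqref{eq:onestep} over $k=j,\dots,j+t-1$ proves (i), and with it
(ii). \qed

\paragraph{Remark on the summary table of \cite{hbk}}
Consider robust training with $\eta_0\le1$, so that $\eta\le\frac12$ and
$\E\norm{\theta^1}^2\le\frac14+d\sigma^2$. Suppose $a_0\ge a_1\ge\dots\ge a_t$.
This is automatic for $\sigma=0$: at $\theta=0$ we have $\theta^1=\eta_0q$ and
$cG\le\norm q/2$, so \eqref{eq:taylor} gives
$a_1-a_0\le\eta_0\norm q^2(\eta_0(1+c)^2/8-1/2)\le0$. Add
$a_1\le\log2\le\frac{3}{8\eta}$ to the sum of \eqref{eq:onestep} over
$k=1,\dots,t-1$, and use \eqref{eq:start}. This yields
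\[
 a_t\le\frac{D^2+1+d\sigma^2}{2\eta t}+\log\frac{t+1}t+\eta d\sigma^2 .
\]
So the robust rows of Table~\ref{tab} also bound $a_t$. Since $\eta\le1$,
replacing $c/(t\eta\gamma)$ by $c/(t\gamma)$ only enlarges them.

\section{The last noisy iterate without monotonicity}\label{app:last}

Put $N=j+t$, $\kappa=4c/\gamma$ and $\nu=(1+2c/\gamma)\eta d\sigma^2$. At step
$k$, inequality \eqref{eq:descent} gives
\[
 c\eta\gamma\,\E G^2\le\kappa(a_k-a_{k+1})+\frac{2c}\gamma\eta d\sigma^2 .
\]
Fix $1\le r<t$. Insert this estimate into the expectation of
\eqref{eq:compare}, and apply \eqref{eq:square}, with $w=x=\theta^{N-r}$.
Summing over $k=N-r,\dots,N-1$ gives
\[
 \sum_{k=N-r+1}^Na_k\le r\,a_{N-r}+\kappa(a_{N-r}-a_N)+r\nu .
\]
Let $T_r=\sum_{k=N-r+1}^N(a_N-a_k)$, so that $T_1=0$ and
$T_{r+1}-T_r=a_N-a_{N-r}$. The last display reads
$(r+\kappa)(T_{r+1}-T_r)\le T_r+r\nu$, and hence
\[
 \frac{T_{r+1}}{r+1+\kappa}-\frac{T_r}{r+\kappa}
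 \le\frac r{r+\kappa}\cdot\frac\nu{r+1+\kappa}
 \le\frac t{t+\kappa}\cdot\frac\nu{r+1}.
\]
Summing over $r=1,\dots,t-1$ gives $T_t/t\le\nu\log t$. Since
$T_t/t=a_N-\frac1t\sum_{k=1}^ta_{j+k}$, part (iii) follows from (i). \qed

\end{document}
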